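# Input-to-state stability for Dirichlet boundary control: A square-Dini criterion for nonlinear diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation with Dirichlet control is $L^q$-input-to-state stable (ISS) for $q>4$. We ask which nonlinear diffusions share this property. Consider $\dot x=\operatorname{div}(\kappa(|\nabla x|)\nabla x)+f(x)$ on a smooth bounded domain, where $f$ is dissipative and $m(r)=r\kappa'(r)/\kappa(r)$ stays in a compact subset of $(-1,\infty)$. If $\int_1^\infty m(r)^2\,dr/r<\infty$, a Lyapunov argument gives $L^q$-ISS for all $q>4$ and inputs with values in $L^b(\partial\Omega)$, $b>2$. If the dyadic oscillations of $m$ are square summable, this condition is also necessary, even for integral ISS. When it fails, a bounded input acting for an arbitrarily short total time keeps the state away from zero forever. In particular, the $p$-Laplace equation is $L^q$-ISS for some finite $q$ only if $p=2$.

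## 1. Introduction

Think of a layer of fluid between two plates, both of which slide with velocity $u(t)$. For a power-law fluid the velocity profile $x$ obeys
$$
\frac{\partial x}{\partial t}=\frac{\partial}{\partial\xi}\Big(\Big|\frac{\partial x}{\partial\xi}\Big|^{p-2}\frac{\partial x}{\partial\xi}\Big),\qquad x(0,t)=x(1,t)=u(t),\qquad x(\xi,0)=0,\tag{1.1}
$$
with $1<p<\infty$. For $p=2$ one has $\|x(t)\|_{L^2}\lesssim\|u\|_{L^q(0,t)}$ whenever $q>4$. Plates which move with bounded speed, and only for a short total time, therefore hardly move the fluid.

Since (1.1) dissipates energy and satisfies the maximum principle for every $p$, one may expect the same in general. We will see that for each $p\ne2$ there is a smooth input $0\le u\le1$, supported on a set of arbitrarily small measure, such that $x(t)\to1$. In the long run the fluid behaves as if the plates never stopped.

The aim of this article is to locate the border between these two behaviours for the systems
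$$
\begin{cases}\dot x=\operatorname{div}\big(\kappa(|\nabla x|)\nabla x\big)+f(x)&\text{in }\Omega\times(0,\infty),\\ x=u&\text{on }\partial\Omega\times(0,\infty),\\ x(0)=x_0,\end{cases}\tag{1.2}
$$
where $f(s)s\le0$. The relevant quantity is the index $m(r)=r\kappa'(r)/\kappa(r)$, which equals $p-2$ in (1.1). Under bounds on $m$ and a mild regularity assumption, the border is the square-Dini condition
$$
\int_1^\infty m(r)^2\,\frac{dr}{r}<\infty.\tag{D}
$$
It does not depend on the dimension, the domain or $f$. On one side of it the whole linear range $q>4$ is available. On the other side no finite $q$ is. The precise statement is Theorem 2.3, whose proof has three parts:

1. a Lyapunov functional with a weight depending on time and on the state;
2. thin time-periodic boundary layers which turn an oscillating input into a positive offset;
3. an iteration which stacks such layers.

### 1.1. Dirichlet inputs and finite $q$: what is known

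Schwenninger [13] reviews the linear theory, including the range $q>4$, and proves $L^q$-ISS for a class of semilinear systems which excludes Dirichlet control. He points out that only $q=\infty$ had been treated for nonlinear Dirichlet problems. He also asks whether Lyapunov arguments can work for systems which are not $L^2$-ISS. Section 3 gives such an argument. For $\kappa\equiv1$ a bound on the response to inputs also follows from comparison with the heat equation, but there is no such shortcut for nonlinear diffusion.

For $q=\infty$ there are spectral methods [7], monotonicity methods [12], generalized Lyapunov functionals [16] and a recent converse Lyapunov theorem [3]. The case $q=\infty$ implies integral ISS for ordinary differential equations [14], and for linear infinite-dimensional systems with essentially bounded inputs [2]. For (1.2) this implication can fail, see Example 2.4.

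Two ideas come from potential theory. Wolff [15] and Lewis [10] disproved the Fatou theorem for $p$-harmonic functions, see also [1, 11]. They found a spatially periodic solution whose mean depends on the distance to the boundary, and superposed copies on separated scales. We follow this strategy with oscillations in time. Near the threshold (D) no single scale produces a definite effect, and Lemma 4.4 has to use many scales at once.

Square-Dini conditions also govern the absolute continuity of harmonic measure for linear operators [6], and parabolic measure can be singular [8]. Necessity in [6] means that *some* coefficient with a given modulus of continuity is bad. Here the condition is tested on each individual equation.

### 1.2. Notation

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\langle\cdot\rangle$ for the mean over a period in time, and $[y]=\max(|y|,1/|y|)$. Subscripts $t,s,\rho,\varphi$ denote derivatives. The comparison classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. The symbol $\lesssim$ hides a constant, and $\asymp$ means $\lesssim$ in both directions.

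A positive function $F$ is *slowly varying* if $F(\lambda r)/F(r)\to1$ as $r\to\infty$ for each $\lambda>0$. Potter's bound [4, Theorem 1.5.6] then states that, for every $\eta>0$, we have $F(r)/F(r')\le(1+\eta)[r/r']^\eta$ for all large $r,r'$.

## 2. Solutions, stability notions and the criterion

The following assumptions are in force throughout.

- $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with smooth boundary.
- $f:\mathbb R\to\mathbb R$ is locally Lipschitz and $f(s)s\le0$.
- $\kappa\in C^1(0,\infty)$ is positive, and $m_-\le m\le m_+$ with $-1<m_-\le0\le m_+<\infty$.

The *flux* $a(y)=\kappa(|y|)y$ is then strictly monotone, and
$$
\lambda^{1+m_-}\le a(\lambda r)/a(r)\le\lambda^{1+m_+}\qquad(r>0,\ \lambda\ge1).\tag{2.1}
$$
We put $G(r)=\kappa(r)r^2$ and $a_Q(y)=a(Qy)/a(Q)$.

**Definition 2.1** (Solutions). A *solution* of (1.2) is a distributional solution with $x\in L^\infty$, $\dot x\in L^2$ and $G(|\nabla x|)\in L^1$ on every $\Omega\times(0,T)$. Its *input* $u$ is its boundary trace.

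Solutions are determined by $(x_0,u)$, by monotonicity of $a$. We need existence only for $x_0=0$ and smooth scalar inputs $0\le u(t)\le A$ with $u(0)=0$. Then $x-u$ solves a Lipschitz perturbation of the gradient flow of a convex functional, once $f$ is truncated. It exists by [5, Theorem 3.6] and Picard iteration. Testing with $(x-A)_+$ and $x_-$ gives $0\le x\le A$.

**Definition 2.2** (ISS). Let $U=L^b(\partial\Omega)$. System (1.2) is *$L^q$-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy
$$
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma\big(\|u\|_{L^q(0,t;U)}\big),\qquad t>0.
$$
It is *integral ISS* if the same holds with $\int_0^t\mu(\|u(s)\|_U)\,ds$, for some $\mu\in\mathcal K$, in place of the norm of $u$.

The regularity assumption mentioned above is
$$
\sum_{i\ge0}\Big(\operatorname*{osc}_{[2^i,2^{i+1}]}m\Big)^2<\infty.\tag{R}
$$
It holds, for instance, if $m$ is eventually monotone.

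**Theorem 2.3** (Square-Dini criterion). *Let $U=L^b(\partial\Omega)$ with $2<b\le\infty$. If $\kappa$ is bounded on $[1,\infty)$, then $b=2$ is also allowed.*

*(a) If (D) holds, then (1.2) is $L^q$-ISS for every $q\in(4,\infty]$.*

*(b) Suppose that $\kappa$ is not slowly varying, or that (R) holds and (D) fails. Then there is $c_0>0$ with the following property. For every $\varepsilon>0$ there is a smooth input $u:[0,\infty)\to[0,1]$, constant along $\partial\Omega$ and with $|\operatorname{supp}u|<\varepsilon$, whose solution with $x_0=0$ satisfies*
$$\liminf_{t\to\infty}\|x(t)\|\ge c_0 .$$
*If $f=0$, one can achieve $\|x(t)-1\|\to0$.*

*(c) Under (R), the following are equivalent: condition (D); $L^q$-ISS for all $q>4$; $L^q$-ISS for some $q<\infty$; integral ISS.*

Part (c) follows from (a) and (b), because $L^q$-ISS with finite $q$ implies integral ISS, which (b) rules out.

**Example 2.4** ($p$-Laplacian). For $\kappa(r)=r^{p-2}$, the system is integral ISS if and only if $p=2$. In contrast, it is $L^\infty$-ISS with $U=L^\infty(\partial\Omega)$ for all $p>1$ with $p\ge2n/(n+2)$. Indeed, if $|u|\le M$, then $\zeta=(|x|-M)_+$ satisfies $\frac{d}{dt}\|\zeta\|^2\le-2\int|\nabla\zeta|^p\le-c\|\zeta\|^p$.

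**Example 2.5** (Near the threshold). For $\kappa(r)=\exp(\pm\log^\vartheta(\mathrm e+r))$ with $0<\vartheta<1$, the properties in (c) hold exactly if $\vartheta<\frac12$. They fail for $\kappa(r)=1+\eta\sin\log(\mathrm e+r)$, however small $\eta>0$ is, since this function is not slowly varying.

Both halves of the proof compare $a_Q$ with the identity. To this end let
$$
\epsilon(Q)=Q^{-1/12}+\int_0^\infty\frac{|m(r)|}{[r/Q]^{1/12}}\frac{dr}r,\qquad
\omega(Q)=Q^{-1/12}+\int_0^\infty\frac{|m(r)-m(Q)|}{[r/Q]^{1/12}}\frac{dr}r .
$$
Directly from the definitions,
$$
|Q\epsilon'(Q)|\le\tfrac1{12}\epsilon(Q),\qquad\big|\epsilon-24|m|\big|\le\omega,\qquad\Big|\log\frac{\kappa(Q|y|)}{\kappa(Q)}\Big|\le\epsilon(Q)[y]^{1/12}.\tag{2.2}
$$
If $m(r)\to0$, then $\epsilon(Q)\to0$. If (D) holds, Young's convolution inequality gives $\int_1^\infty\epsilon^2\,dQ/Q<\infty$, and again $\epsilon(Q)\to0$.

**Lemma 2.6.** *Let $\epsilon(Q)\to0$. Then $\kappa$ is slowly varying, and for large $Q$ and all $y\in\mathbb R$,*
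$$
|a_Q(y)-y|\lesssim\epsilon(Q)(1+|y|^{5/4}),\qquad ya_Q(y)\ge\tfrac12|y|^{5/3}\ \text{ if }|y|\ge1,\tag{2.3}
$$
$$
\big|a_Q(y)-y-m(Q)y\log|y|\big|\lesssim\big(\omega(Q)+\epsilon(Q)^2\big)(1+|y|^{5/4}).\tag{2.4}
$$

*Proof.* Slow variation follows from (2.2). Write $a_Q(y)=y\mathrm e^{\lambda}$. For $|y|\ge1$, Potter's bound gives $\mathrm e^{|\lambda|}\le2|y|^{1/12}$, and hence the second part of (2.3). For $\epsilon^{12}\le|y|\le1$ we have $|\lambda|\le1$. In both ranges the remaining claims follow from (2.2) and
$$
|\mathrm e^\lambda-1|\le|\lambda|\mathrm e^{|\lambda|},\qquad|\mathrm e^\lambda-1-\lambda|\le\lambda^2\mathrm e^{|\lambda|},\qquad\big|\lambda-m(Q)\log|y|\big|\le\omega[y]^{1/12}.
$$
For $|y|<\epsilon^{12}$, monotonicity of $a_Q$ shows that $a_Q(y)$, $y$ and $y\log|y|$ are all $O(\epsilon^2)$. ∎

## 3. A Lyapunov argument beyond $L^2$-ISS

Let us first look at $\kappa\equiv1$, where a classical duality argument applies. If $w$ solves the backward heat equation with $w(1)=1$ and zero boundary values, then
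$$
\frac{d}{dt}\int_\Omega wx^2\le-2\int_\Omega w|\nabla x|^2+C(1-t)^{-1/2}\int_{\partial\Omega}u^2.
$$
The kernel on the right explains the exponent $4$. In general the weight must be adapted to $\kappa(|\nabla x|)$, which we do not know. We replace it by a guess based on $|x|$ and the distance to the boundary. Condition (D) will pay for the error.

*Proof of Theorem 2.3(a).* After decreasing $b$ we may assume $b\le3$ and $\alpha+b/q<1$ for some $\alpha\in(\frac12,1)$. Fix $0<\eta\le\min(\frac1{10},2\alpha-1)$, with $\eta\le b-2$ if $b>2$. We choose large constants $M$, $R$, $K_0$ in this order and let $K\ge K_0$. Implicit constants, $c$ and $C$ are independent of these. Constants $C_R$ may depend on $M$ and $R$.

*Step 1: the weight.* By (2.2), the map $Q\mapsto Q/\epsilon(Q)$ has logarithmic derivative in $[\frac{11}{12},\frac{13}{12}]$. Let $Q(P)$ be its inverse. For $P\ge R$ set
$$
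k(P)=\kappa(Q(P)),\qquad\hat\epsilon(P)=\epsilon(Q(P))=Q(P)/P.
$$
For $P<R$ set $k(P)=k(R)$ and $\hat\epsilon(P)=0$. Let
$$
E(P)=\exp\Big(M\int_0^P\hat\epsilon(s)^2\,\frac{ds}s\Big),\qquad F=E/k.
$$
By (D) and Potter's bound, $R$ can be taken so large that
$$
1\le E\le2,\qquad M\hat\epsilon^2\le1,\qquad F(P)/F(P')\le(1+\eta)[P/P']^\eta\quad(P,P'>0).\tag{3.1}
$$
By (2.2) we also have $\kappa(P)\le3k(P)$ for $P\ge R$.

Let $-\Delta\varphi=1$ in $\Omega$ and $\varphi=0$ on $\partial\Omega$. By Hopf's lemma, $|\nabla\varphi|\asymp1$ near the boundary. For $\rho\ge0$, $t\in[0,1)$ and $\tau=1-t$ define
$$
N=K\tau^{-\alpha}(1+\rho)^{b-2},\qquad\sigma=N\int_0^\varphi F(\rho/s)\,ds,\qquad w=\Phi(\sigma),\qquad\Phi(\sigma)=1-(1-\sigma)_+^2 .
$$
Our functional is
$$
V(t)=\int_\Omega\int_0^{|x(\xi,t)|}\rho\,w(\rho,\varphi(\xi),t)\,d\rho\,d\xi .
$$
Below, $k,\hat\epsilon,E$ are evaluated at $P=\rho/\varphi$, and $\Phi'$ at $\sigma$. The integral defining $\sigma$ is homogeneous of degree one in $(\rho,\varphi)$. With (3.1) this gives
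$$
\sigma\asymp\varphi\sigma_\varphi\asymp N\varphi/k,\qquad-\tfrac12\sigma\le\rho\sigma_\rho\le2\sigma.\tag{3.2}
$$
Since $\sigma\Phi'\le\Phi$, it follows that
$$
\tfrac12w\le(\rho w)_\rho\le3w,\qquad0\le w_\varphi\lesssim\Phi'w/\varphi.\tag{3.3}
$$
If $\sigma<1$, then $N\varphi\lesssim k\le C_R(1+\rho)^\eta\varphi^{-\eta}$. For $b=2$ we use instead that $k$ is bounded. In either case $K\varphi^{1+\eta}\le C_R\tau^\alpha$, and therefore
$$
\sigma<1\quad\Longrightarrow\quad\varphi\le C_R(\tau/K)^{1/2}.\tag{3.4}
$$

*Step 2: the adjoint inequality.* Put $g=kw_\varphi=\Phi'NE$. Then
$$
-g_\varphi\gtrsim\mathbf 1_{\sigma<1}\frac N\varphi\big(\sigma+M\hat\epsilon^2(1-\sigma)\big)\gtrsim\mathbf 1_{\sigma<1}\frac N\varphi\big(\sigma+M\hat\epsilon^2\big),
$$
whereas $w_t\le2\cdot\mathbf 1_{\sigma<1}\sigma/\tau$. By (3.4), for large $K_0$,
$$
w_t+|\nabla\varphi|^2g_\varphi\le-c\,\mathbf 1_{\sigma<1}\frac N\varphi\big(\sigma+M\hat\epsilon^2\big).
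$$
From now on, quantities outside a $\rho$-integral are evaluated at $\rho=|x|$. We integrate the last inequality against $\rho\,d\rho$, keeping on the right only the range $1-\frac14(1-\sigma)_+\le\rho/|x|\le1$. By (3.2) the indicator equals one there, and $N$, $\sigma$ are comparable to their values at $|x|$. So is $\hat\epsilon$ if $P\ge2R$. Since $Nx^2/\varphi\asymp wkP^2$ for $\sigma<1$, we obtain
$$
\int_0^{|x|}\rho\big(w_t+|\nabla\varphi|^2g_\varphi\big)d\rho\le-c\,\Phi'wkP^2\big(w+M\hat\epsilon^2\mathbf 1_{P\ge2R}\big).\tag{3.5}
$$

*Step 3: the derivative of $V$.* For fixed $t<1$ the functions $xw/\varphi$ and $xw_\varphi$ are $O(\varphi^{-\eta})$. Hence $xw$ has zero trace and $G(|\nabla(xw)|)\in L^1(\Omega)$, so we may test (1.2) with it. The term $f(x)xw$ is nonpositive.

The function $\Gamma=\int_0^{|x|}\rho g\,d\rho\ge0$ lies in $W^{1,1}(\Omega)$, because $g$ is bounded and monotone in $\varphi$. The divergence theorem for $\Gamma\nabla\varphi$ reads
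$$
\int_\Omega\Big(kxw_\varphi\nabla x\cdot\nabla\varphi+|\nabla\varphi|^2\int_0^{|x|}\rho g_\varphi\,d\rho-\Gamma\Big)+\int_{\partial\Omega}\Gamma|\nabla\varphi|=0.
$$
We add this to the tested equation. With $r=|\nabla x|$, (3.3) and (3.5) yield
$$
\begin{aligned}\dot V\le\int_\Omega\Big(&-\tfrac12wG(r)-c\,\Phi'wkP^2\big(w+M\hat\epsilon^2\mathbf 1_{P\ge2R}\big)+C\Phi'w\,Pr|\kappa(r)-k|\Big)\\&+CK\tau^{-\alpha}\int_{\partial\Omega}(u^2+|u|^b).\end{aligned}
$$
Where $P\ge2R$, put $Q=\hat\epsilon P$ and $y=r/Q$. Then $G(r)=kQ^2ya_Q(y)$, and (2.3) gives
$$
CPr|\kappa(r)-k|=CkPQ|a_Q(y)-y|\le C'kQ^2(1+y^{5/4})\le\tfrac18G(r)+C''k\hat\epsilon^2P^2 .
$$
We fix $M\ge C''/c$, so that the last term is absorbed. Where $P<2R$, the left-hand side is at most $\frac18G(r)+C_R$. Moreover $G(P)\le3kP^2+C_R$ everywhere, and $\{\Phi'\ne0\}$ has measure at most $C_RK^{-1/2}$ by (3.4). As $\Phi'\le2$, we arrive at
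$$
\dot V\le-c\,\mathcal D+C_RK^{-1/2}+CK\tau^{-\alpha}\int_{\partial\Omega}(u^2+|u|^b),\tag{3.6}
$$
where $\mathcal D=\int_\Omega wG(r)+\Phi'w^2\big(kP^2+G(P)\big)$.

*Step 4: $\mathcal D$ controls $V$.* The function $\zeta=xw^2$ has zero trace, and $|\nabla\zeta|\lesssim w^2(r+\Phi'P)$. By (2.1), $G$ is doubling and $G(\lambda r)\le\lambda G(r)$ for $\lambda\le1$. Thus $\int G(|\nabla\zeta|)\lesssim\mathcal D$.

For every $\varepsilon>0$, slow variation gives $r^{2n/(n+1)}\le\varepsilon+C_\varepsilon G(r)$. By Sobolev's inequality, $\|\zeta\|$ is therefore bounded by a $\mathcal K_\infty$-function of $\mathcal D$. The integrand of $V$ is at most $x^2w$, by (3.3). This is $\lesssim\zeta^2$ where $\sigma\ge\frac12$. Elsewhere it is $\lesssim wNx^2/\varphi\asymp\Phi'w^2kP^2$. Hence $c\mathcal D\ge\chi(V)$, with $\chi\in\mathcal K_\infty$ independent of $K$ and $t$.

*Step 5: conclusion.* Fix a final time $T$, let $\upsilon>\|u\|_{L^q(0,T;U)}$, and take $K=K_0+1/\upsilon$. Since $\alpha+b/q<1$, Hölder's inequality bounds the time integral of the last two terms in (3.6) by $\gamma_0=\mathrm{const}\cdot(\upsilon^{1/2}+\upsilon^3)$.

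Let $v=\frac12\|x\|^2$. Then $V\le v$, and $V(t)\to v(1)$ as $t\uparrow1$ by (3.4). In particular $V\ge v(1)-\gamma_0$. Translating the weight in time, we obtain within $[0,T]$
$$
v(t+1)\le v(t)+\gamma_0-\chi\big((v(t+1)-\gamma_0)_+\big),\qquad v(t+s)\le v(t)+\gamma_0\quad(0\le s\le1).
$$
Put $\gamma_1=2\max(\gamma_0,\chi^{-1}(2\gamma_0))$, and let $\psi$ be the inverse of $s\mapsto s+\frac12\chi(s/2)$. The first inequality gives $v(t+1)\le\max(\gamma_1,\psi(v(t)))$. Therefore
$$
v(T)\le\psi^{\lfloor T\rfloor}(v(0))+\gamma_1+\gamma_0 .
$$
The iterates of $\psi$ belong to $\mathcal K$ and decrease pointwise to zero, so they are dominated by a $\mathcal{KL}$-function. Letting $\upsilon\downarrow\|u\|_{L^q(0,T;U)}$ finishes the proof. ∎

## 4. Rectifying boundary layers

### 4.1. Profiles

Let $d=\operatorname{dist}(\cdot,\partial\Omega)$. We work in a collar where $d$ is smooth, and fix $H$ with $|\Delta d|+\max_{[0,1]}|f|\le H$ there. A *profile* is a Lipschitz function $Y(s,t)$ whose flux $z=a(Y_s)$ is Lipschitz in $s$, uniformly in $t$, and which satisfies
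$$
Y_t\le z_s-H\sqrt{1+z^2}.
$$
Profiles may be translated in $s$ and $t$ and shifted by constants.

We have $\operatorname{div}a(\nabla Y(d,t))=z_s+z\Delta d$. Testing with $(Y-x)_+$ thus gives a comparison principle: if a solution $0\le x\le1$ lies above $Y(d,t)$ on the parabolic boundary of a shell $\{s'<d<s''\}\times(t_1,t_2)$, then it does so inside. Inequalities on level sets of $d$ are meant in the trace sense.

We will use the barriers
$$
O_{A,\ell}(s)=\int_0^sa^{-1}\big((2-s'/\ell)\,a(A/\ell)\big)ds',\qquad As/\ell\le O_{A,\ell}(s)\lesssim As/\ell\quad(0\le s\le\ell).
$$
The flux of $-O_{A,\ell}$ has $z_s=a(A/\ell)/\ell$ and $|z|\le2a(A/\ell)$. Given $\tau>0$, both $-O_{1,\ell}$ and $t/\tau-O_{1,\ell}$ are therefore profiles for all small $\ell$. For $c\le1$ and small $s'\ge0$, comparison gives
$$
x\ge c\text{ on }\{d=s'\}\times[t-\tau,t]\ \Longrightarrow\ x(t)\ge c-O_{1,\ell}(d-s')\text{ on }\{s'\le d\le s'+\ell\}.\tag{4.1}
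$$

**Lemma 4.1** (Periodic layers). *Let $v_0,v_1$ be $T$-periodic Lipschitz functions bounded by $M$, and let $0\le4h\ell<\min(1,a(M/\ell))$. Then*
$$
X_t=z_s-S,\quad z=a(X_s),\quad S=h\sqrt{1+z^2},\qquad X(0,\cdot)=v_0,\quad X(\ell,\cdot)=v_1\tag{4.2}
$$
*has a $T$-periodic Lipschitz solution with $|X|\lesssim M$, $|X_t|\le\max_i\|\dot v_i\|_\infty$ and*
$$
\frac1\Lambda\int_{\Lambda/3}^{2\Lambda/3}\operatorname{osc}X(s,\cdot)\,ds\lesssim\frac{T\,a(M/\Lambda)}\Lambda\qquad(0<\Lambda\le\ell).\tag{4.3}
$$
*The constants depend only on $m_\pm$.*

*Proof.* Call $a$ *regular* if $\kappa$ is smooth, and constant near $0$ and near $\infty$. Suppose first that $a$ is regular and the data are smooth. The equation is then uniformly parabolic, and its initial-boundary value problem has classical solutions [9, Chapters V, VI].

The difference of two solutions solves a linear uniformly parabolic equation without zero-order term. Hence solutions converge exponentially to a smooth periodic one, and periodic sub- and supersolutions are ordered if their boundary values are. This gives $-M-O_{M,\ell}\le X\le M$. Comparison with time translates gives the bound on $X_t$.

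For (4.3) we rescale to $M=\Lambda=a(1)=1$, so that $S\le1+|z|$. With $\lambda=(2+m_+)/(1+m_+)\in(1,2]$ we have $zX_s\ge|z|^\lambda-1$. Testing with $X$ times a high power of a cutoff function gives $\int_{1/4}^{3/4}\langle|z|^\lambda\rangle\,ds\lesssim1$.

Let $\Psi''(z)=(1+z^2)^{\lambda/2-1}$ with $\Psi(0)=\Psi'(0)=0$. Let $\chi\ge0$ be smooth, supported in $(\frac14,\frac34)$ and equal to one on $[\frac13,\frac23]$. Since $\Psi'(z)X_{st}$ is a time derivative, $\int\langle(\chi\Psi'(z))_sX_t\rangle\,ds=0$. That is,
$$
\int\chi\langle\Psi''z_s^2\rangle=\int\chi''\langle\Psi\rangle+\int\big\langle(\chi\Psi''z_s+\chi'\Psi')S\big\rangle .
$$
By Young's inequality the left-hand side is $\lesssim1$. As $1/\Psi''\le(1+|z|)^\lambda$, Cauchy–Schwarz gives $\int_{1/3}^{2/3}\langle|X_t|\rangle\lesssim1$. This proves (4.3).

In general, cut off and mollify $m$ to approximate $a$ locally uniformly by regular fluxes, and mollify the data. For each $t$ there is a point where $|X_s|\le2M/\ell$. By (4.2) and Gronwall's inequality, $z$ and $z_s$ are uniformly bounded. Along a subsequence, $X$ and $X_s$ therefore converge uniformly. ∎

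**Definition 4.2.** The flux *rectifies* if there is $\theta\in(0,1)$ with the following property. For every $\delta>0$ there are arbitrarily small $0<s_1<s_2$ and a time-periodic profile $X$ on $[0,s_2]$ such that
$$
|X|\le\delta,\qquad\langle X(0,\cdot)\rangle\le-\theta\delta,\qquad X(s_1,\cdot)\ge2\theta\delta,\qquad X(s_2,\cdot)\le0 .
$$

### 4.2. Rectification on one scale

**Lemma 4.3.** *If $\kappa$ is not slowly varying, then the flux rectifies.*

*Proof.* By (2.1) there is a sequence $P\to\infty$ along which $a_P$ converges locally uniformly to an odd homeomorphism $a_\infty$ with $a_\infty(1)=1$ and $a_\infty(\lambda)\ne\lambda$ for some $\lambda>0$. Mollify a $1$-periodic step function of mean zero with values $a_\infty(\lambda)$ and $-1$. This gives a smooth $g$ with
$$
\langle g\rangle=0,\qquad|\langle a_P^{-1}(g)\rangle|\ge c_1>0
$$
for all large $P$ in the sequence.

We work with the flux $a_P$ and call it $a$. All constants will depend only on $m_\pm$, $g$ and $c_1$. By the approximation in Lemma 4.1 we may therefore assume that $a$ is regular.

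*Step 1: prescribing the flux.* For large $\ell$ let $W$ be the periodic solution of
$$
W_t=z_s,\qquad z=a(W_s),\qquad z(0,\cdot)=g,\qquad W(\ell,\cdot)=0 .
$$
It exists because the period map is a strict contraction in $L^2(0,\ell)$, and it is smooth. We have $z_t=a'(W_s)z_{ss}$ and $z_s(\ell,\cdot)=0$. Hence $|z|\le\|g\|_\infty$ and $|W_s|\lesssim1$. Integrals of $W$ over intervals have time derivative at most $2\|g\|_\infty$, so $W$ is uniformly $\frac12$-Hölder in time.

Averaging the equation gives $\langle z\rangle\equiv0$. It follows that each $W(s,\cdot)$ has a zero. Otherwise, comparison with an affine function on $[s,\ell]$ would give $z(\ell,\cdot)$ a strict sign. In particular $|W|\lesssim1$.

Multiplying the equation by $W_t$ now yields $\int_0^\ell\langle z_s^2\rangle=\langle\dot g\,W(0,\cdot)\rangle\lesssim1$. Hence $\langle W\rangle_s=\langle a^{-1}(z)\rangle$ stays away from zero on a fixed interval $[0,s_0]$. At one of its endpoints $|\langle W\rangle|\ge3\theta_0$, with a uniform $\theta_0>0$. We move the origin to this point, adjust $\ell$, and replace $W$ by $-W$ if necessary. Then $\langle W(0,\cdot)\rangle\le-3\theta_0$.

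*Step 2: lowering the far end.* Choose $v_0\ge W(0,\cdot)$ with $\langle v_0\rangle\le-2\theta_0$ and $\|v_0\|_{C^1}\lesssim1$. Let $X$ solve (4.2) with $v_1=-\theta_0$, where $h\le\ell^{-2}$ is small enough for Lemma 4.1. Put $w=(W-X-\theta_0s/\ell)_+$, which vanishes at both ends, and
$$
\mathcal J=\int_0^\ell\big\langle\mathbf 1_{w>0}\,(a(W_s)-a(X_s))(W_s-X_s)\big\rangle\,ds .
$$
The normalized fluxes and their inverses are equicontinuous on bounded sets. So for bounded $y$, arbitrary $y'$ and each $\eta>0$,
$$
|y-y'|+|a(y)-a(y')|\le\eta+C_\eta(a(y)-a(y'))(y-y').
$$
Testing the equation for $W-X$ with $w$ therefore gives $\mathcal J\lesssim\ell^{-1}(\eta\ell+C_\eta\mathcal J+1)$. Thus $\mathcal J\to0$ as $\ell\to\infty$. By the same inequality, $\sup_{s\le\Lambda}\langle w(s,\cdot)\rangle\to0$ for each fixed $\Lambda$.

Apply (4.3) to $X$ and $W$. For a large fixed $\Lambda$ there is $s_1\in[\Lambda/3,2\Lambda/3]$ at which their oscillations add up to at most $\theta_0/4$. Since $W(s_1,\cdot)$ has a zero, $X(s_1,\cdot)\ge-\theta_0/2$ for a large fixed $\ell$.

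*Step 3: scaling.* Return to the original flux and take $h=H\delta/P$. For large $P$ the function
$$
\delta\big(\theta_0+X(Ps/\delta,\,Pa(P)t/\delta^2)\big)
$$
is a profile on $[0,\ell\delta/P]$. After replacing $\delta$ by a fixed multiple, it has the required properties. ∎

### 4.3. Rectification on many scales

If $m\to0$, an oscillation of amplitude $\alpha_j$ and gradient $Q_j$ produces an offset of order $|m(Q_j)|\alpha_j$ only. The offsets of different scales add up, whereas their amplitudes add in the square mean. This is the origin of (D).

**Lemma 4.4.** *If $\kappa$ is slowly varying, (R) holds and (D) fails, then the flux rectifies.*

*Proof.* The logarithmic averages of $m$ over dyadic intervals tend to zero, and so do the oscillations $o_i$ in (R). Hence $m\to0$, and Lemma 2.6 applies. On $[2^i,2^{i+1}]$ we have
$$\omega\lesssim2^{-i/12}+\sum_l2^{-|l-i|/12}o_l,$$
which is square summable in $i$. Let $N$ be a large integer and $Q_j=N^j$. We write $\epsilon_j,\omega_j,m_j,\kappa_j,a_j$ for the objects belonging to $Q_j$. By (2.2),
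$$
\sum\omega_j^2<\infty,\qquad\sum\epsilon_j^2=\infty .
$$
We choose parameters $N,\eta,L,\sigma,J$ in this order, all independent of $\delta$. At the very end an index $j_0$ tends to infinity, and $o(1)$ refers to this limit.

*Step 1: a caloric building block.* Let $\Upsilon(y)=y\log|y|$. Approximating a step function with values $2$ and $-1$, we find a real trigonometric polynomial $g$ with $\langle g\rangle=0$ and $\langle\Upsilon(g)\rangle\ne0$. Let $\Theta$ be the $2\pi$-periodic, exponentially decaying solution of $\Theta_t=\Theta_{ss}$ on $s>0$ with $\Theta_s(0,\cdot)=g$. It has mean zero in time.

The function $s\mapsto\int_s^\infty\langle\Upsilon(\Theta_s)\rangle$ has nonzero derivative at $0$. After a shift in $s$ and a change of sign we may thus assume
$$
\int_0^\infty\langle\Upsilon(\Theta_s)\rangle\,ds=-2c_2<0 .
$$

*Step 2: a gap series.* Choose $j_1$ such that $\sigma^2\le\sum_{j_0}^{j_1}\epsilon_j^2\le2\sigma^2$. All sums below run over this block. Choose $\alpha_j$ between $\delta\epsilon_j/\sigma$ and $2\delta\epsilon_j/\sigma$ such that, with $\ell_j=\alpha_j/Q_j$, the frequency $\nu_j=\kappa_j/\ell_j^2$ is a power of two. For large $N$ and $j_0$, (2.2) gives
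$$
\sum\alpha_j^2\asymp\delta^2,\qquad N^{3/4}\le\ell_j/\ell_{j+1}\le N^2,\qquad[\kappa_{j+1}/\kappa_j]\le2,\qquad\nu_{j+1}\ge2\nu_j .
$$
Let $\varsigma_j=0$ for $j<j_0+J$, and $\varsigma_j=\operatorname{sign}m_j$ otherwise. Set
$$
Z=\sum\varsigma_j\alpha_j\Theta(s/\ell_j,\nu_jt),\qquad F=\sum\varsigma_j\kappa_jQ_j\Theta_s(s/\ell_j,\nu_jt).
$$
Then $Z_t=F_s$. The $L^4$- and $L^2$-norms of a lacunary trigonometric sum are comparable [17, Theorem V.8.20]. Applying this to each harmonic of $\Theta$ gives $\langle Z(s,\cdot)^4\rangle\lesssim\delta^4$.

Let $\ell=\sqrt N\ell_{j_0}$. Divide $(0,\ell)$ into the intervals $I_j=(\sqrt N\ell_{j+1},\sqrt N\ell_j)$ for $j<j_1$ and $I_{j_1}=(0,\sqrt N\ell_{j_1})$. On $I_j$ put $\zeta=Z_s/Q_j$.

The $i$-th term of $\zeta$ is $O(N^{-|i-j|})$. For $i>j$ this follows from exponential decay, since $s/\ell_i\ge N^{(i-j)/2}$. Also $|\kappa_i/\kappa_j-1|\le\epsilon_j(2N^{1/12})^{|i-j|}$. Hence, on $I_j$,
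$$
\zeta=\varsigma_j\Theta_s(s/\ell_j,\nu_jt)+O(1/N),\qquad F=\kappa_jQ_j\big(\zeta+O(\epsilon_j)\big).\tag{4.4}
$$
The interval $I_j/\ell_j$ contains $(N^{-1/4},N^{1/2})$, and the error in (4.4) changes $\Upsilon(\zeta)$ by $O(N^{-1}\log N)$. We can therefore fix $N$ so that
$$
\frac{\varsigma_j}{\ell_j}\int_{I_j}\langle\Upsilon(\zeta)\rangle\,ds\le-c_2\qquad\text{whenever }\varsigma_j\ne0.\tag{4.5}
$$
Implicit constants may depend on $N$ from now on.

*Step 3: the nonlinear layer.* Let $v_0$ be the truncation of $Z(0,\cdot)$ at $\pm L\delta$, minus its mean. Let $v_1=Z(\ell,\cdot)$, which is $o(1)$. Lemma 4.1 with $h=H$ and $M=2L\delta$ provides a profile $X$ with flux $z$. The difference $w=X-Z$ satisfies
$$
w(\ell,\cdot)=0,\qquad\langle w(0,\cdot)^2\rangle\lesssim\delta^2/L^2,\qquad\langle w(s,\cdot)^4\rangle\lesssim L^4\delta^4 .
$$
On $I_j$ put $y=X_s/Q_j$ and $k=\kappa_j$. Let $\mu$ be the product of $\alpha_j^2\delta^{-2}\ell_j^{-1}\,ds$ with the normalized measure in time. Its total mass is $\lesssim1$, and
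$$
\epsilon_jQ_j\,ds\le\sigma\delta\,d\mu.\tag{4.6}
$$
We claim that $y$ is close to $\zeta$, in the sense that
$$
\mathcal E:=\int\Xi(y-\zeta)\,d\mu\le\eta,\qquad\Xi(r)=\min(r^2,|r|^{5/3}).\tag{4.7}
$$

First consider $j=j_1$. For each $t$ there is a point of $I_j$ where $|y|\lesssim L/\epsilon_j$, because $|X|\lesssim L\delta$. Moreover $|X_t|\lesssim\sum\alpha_i\nu_i\lesssim a(Q_j)/\ell_j$. By (4.2) and (2.1), $|y|\lesssim L/\epsilon_j$ on all of $I_j$. As $\mu(I_j)\lesssim\epsilon_j^2/\sigma^2$, this interval contributes $o(1)$ to $\mathcal E$.

Next let $\phi(s)=\int_0^s1/k$, so that $\phi\asymp s/k$. Testing $w_t=(z-F)_s-S$ with $\phi w$ gives
$$
\int_0^\ell\langle\phi(z-F)w_s\rangle=\tfrac12\langle w(0,\cdot)^2\rangle-\int_0^\ell\Big\langle w\Big(\frac{z-F}k-w_s+\phi S\Big)\Big\rangle.\tag{4.8}
$$
On $I_j$ we have $s=o(1)\epsilon_j$. Hence (2.3) and (4.4) imply
$$
\Big|\frac{z-F}k-w_s\Big|\lesssim\epsilon_jQ_j(1+|y|^{5/4}),\qquad\phi S\le o(1)\,\epsilon_jQ_j(1+|y|^{5/4}).\tag{4.9}
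$$
By (4.6) and Young's inequality with exponents $4$ and $4/3$, the right-hand side of (4.8) is $\lesssim\delta^2\big(L^{-2}+\sigma(L^4+\mathcal E)\big)$. The left-hand side equals
$$
\delta^2\int\frac{k\phi}{\ell_j}\big(a_j(y)-\zeta+O(\epsilon_j)\big)(y-\zeta)\,d\mu .
$$
The factor $k\phi/\ell_j$ is bounded, and it is bounded away from zero outside $I_{j_1}$. Since $\zeta$ is bounded, (2.3) shows that the rest of the integrand is at least $c\,\Xi(y-\zeta)-o(1)$. Altogether
$$
\mathcal E\lesssim L^{-2}+\sigma(L^4+\mathcal E)+o(1).
$$
Taking $L$ large and then $\sigma$ small proves (4.7).

*Step 4: the offset.* Let $\eta\le\frac12$, and put
$$
D=\int_0^\ell\langle X_s-z/k\rangle\,ds=\sum Q_j\int_{I_j}\langle y-a_j(y)\rangle\,ds .
$$
Call $j$ *good* if $j\ge j_0+J$ and $\omega_j\le\eta\epsilon_j$. The remaining indices have $\sum\epsilon_j^2=o(1)$, so their intervals have $\mu$-measure $o(1)$. By (4.7), $\int|y|^{5/3}d\mu\lesssim1$. Thus (2.3), (4.6) and Hölder's inequality show that these intervals contribute $o(1)$ to $\int\langle|X_s-z/k|\rangle$.

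For good $j$, (2.2) gives $\epsilon_j/48\le|m_j|\le\epsilon_j$. Using (2.4), (4.5) and (4.6) we find
$$
D\ge c_2\sum_{j\text{ good}}|m_j|\alpha_j-C\sigma\delta\Big(\eta+\int|\Upsilon(y)-\Upsilon(\zeta)|\,d\mu\Big)-o(1).
$$
The sum is at least $\sigma\delta/48-o(1)$. The integral tends to zero with $\eta$, because $|\Upsilon(y)-\Upsilon(\zeta)|\le\varepsilon+C_\varepsilon\Xi(y-\zeta)$ for each $\varepsilon>0$. Hence $D\gtrsim\sigma\delta$ for a suitable $\eta$.

Since $\langle z\rangle_s=\langle S\rangle$, and $\int\phi\langle S\rangle=o(1)$ by (4.9), we have
$$\int_0^s\langle z\rangle/k=\phi(s)\langle z(\ell,\cdot)\rangle+o(1).$$
The index $j_0$ is not good, and $\langle X\rangle$ vanishes at $0$ and at $\ell$. For $s\in[\ell/3,2\ell/3]\subset I_{j_0}$ we conclude that
$$
\langle X(s,\cdot)\rangle=D\Big(1-\frac{\phi(s)}{\phi(\ell)}\Big)+o(1)\ge4c_3\sigma\delta,\qquad c_3>0.
$$

Finally, $X$ has period $2\pi/\nu_{j_0+J}$. We have $M/\ell\asymp L\sigma Q_{j_0}/\epsilon_{j_0}$, so $\kappa(M/\ell)/\kappa_{j_0}\to1$ by (2.2). By (4.3) there is $s_1\in[\ell/3,2\ell/3]$ with $\operatorname{osc}X(s_1,\cdot)\lesssim2^{-J}L\delta$. For large $J$ this is at most $c_3\sigma\delta$. Then $X-c_3\sigma\delta$ has the required properties with $s_2=\ell=o(1)$, after replacing $\delta$ by a fixed multiple. ∎

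### 4.4. Stacking the layers

Let $I=[t_1,t_2]\subset[1,\infty)$. A finite union of compact intervals $E\subset[t_1-1,t_2]$ *forces* $(c,s,I)$ if every solution $0\le x\le1$ whose input equals $1$ on $E$ satisfies $x\ge c$ on $\{d=s\}\times I$.

For $c<1$ let $\varrho(c)$ be the infimum of all $\rho$ with the following property: for every $I$ and all sufficiently small $s>0$, some $E$ with $|E|\le\rho|I|$ forces $(c,s,I)$. Thus $\varrho(c)$ is the fraction of time needed to imitate the boundary value $c$. Clearly $\varrho(c)=0$ for $c\le0$. Taking $E=[t_1-\tau,t_2]$ in (4.1) shows that $\varrho\le1$.

**Proposition 4.5.** *If the flux rectifies, then $\varrho(c)=0$ for all $c<1$.*

*Proof.* Let $\delta>0$, $\lambda=\theta/(2\delta)$ and $K=\sup_{c<1}\varrho(c)\mathrm e^{-\lambda c}\le1$. We claim that
$$
\varrho(c)\le(1-\theta^2/4)K\mathrm e^{\lambda c}\qquad(c<1-2\delta).\tag{4.10}
$$
This gives $K\le\mathrm e^{-\lambda(1-2\delta)}$. Hence $\varrho(c)\le\mathrm e^{\theta-\theta(1-c)/(2\delta)}$, and $\delta\to0$ proves the proposition.

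To show (4.10), fix $I$ and $\tau\in(0,1)$. We include $[t_1-\tau,t_1]$ in $E$. By (4.1) there is $\ell>0$ such that $x(t_1)\ge c+\delta$ on $\{d\le\ell\}$ and $Y=c+\theta\delta-O_{1,\ell}$ is a profile. Let $s$ be any number so small that $Y\ge c$ on $[0,s]$.

Take $X$ from Definition 4.2 with $s_2<s/2$, and let $v=X(0,\cdot)$. Then
$$
\langle\mathrm e^{\lambda v}\rangle\le1+\lambda\langle v\rangle+\lambda^2\delta^2\le1-\theta^2/4 .
$$
After a translation of $X$ in time, the mean over $I$ obeys the same bound. Divide $I$ into finitely many intervals $I_i$ such that the numbers $v_i=\max_{I_i}v$ satisfy
$$
\sum|I_i|\mathrm e^{\lambda v_i}\le(1-\theta^2/4)|I|+\tau .
$$
For some $s'<s/2$, each $(c+v_i,s',I_i)$ is forced by a set of measure at most $(K\mathrm e^{\lambda(c+v_i)}+\tau)|I_i|$. We add these sets to $E$. Then
$$|E|\le(1-\theta^2/4)K\mathrm e^{\lambda c}|I|+O(\tau),$$
and $x\ge c+v$ on $\{d=s'\}\times I$.

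Let $\mu$ be the essential supremum of $(Y-x)_+$ over $\{s'+s_1<d<\ell\}\times I$. On $\{d=s'+s_2\}$ we have $x\ge c-\mu$. Comparison on the inner shell $\{s'<d<s'+s_2\}$ therefore gives $x\ge c-\mu+X(d-s',t)$. In particular,
$$
x\ge c+2\theta\delta-\mu\ge Y-(\mu-\theta\delta)_+\quad\text{on }\{d=s'+s_1\}\times I.
$$
Since $Y(\ell)\le0$, comparison on the outer shell yields $\mu\le(\mu-\theta\delta)_+$. Thus $\mu=0$, and $E$ forces $(c,s,I)$. As $\tau$ was arbitrary, (4.10) follows. ∎

*Proof of Theorem 2.3(b).* By Lemmas 4.3 and 4.4 the flux rectifies. For $i\ge2$ let $c_i=1-1/i$. Proposition 4.5 gives depths $s_i\to0$ and sets $E_i\subset[i-1,3i]$ with $|E_i|\le2^{-i}\varepsilon$ which force $(c_i,s_i,[i,3i])$.

Their union is a locally finite union of compact intervals. Hence there is a smooth $0\le u\le1$ which equals $1$ on it, vanishes near $0$, and has $|\operatorname{supp}u|<\varepsilon$. Let $x$ be the solution with $x_0=0$. Every large $t$ lies in some $[2i,3i]$. Now (4.1) with $\tau=1$ gives $x(t)\ge\frac14$ on a shell of fixed width. This proves the first claim.

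If $f=0$, consider $\zeta=(c_i-x)_+\mathbf 1_{d>s_i}$ for times in $[i,3i]$. It has zero trace, and
$$
\frac{d}{dt}\|\zeta\|^2=-2\int_\Omega G(|\nabla\zeta|),\qquad\|\zeta\|^2\le\int_\Omega\zeta\lesssim\int_\Omega|\nabla\zeta| .
$$
Thus $\frac{d}{dt}\|\zeta\|^2\le-\chi(\|\zeta\|^2)$, with $\chi\in\mathcal K_\infty$ independent of $i$. It follows that $\sup_{[2i,3i]}\|\zeta\|\to0$. Since $x\le1$, $c_i\to1$ and $s_i\to0$, we get $\|x(t)-1\|\to0$. ∎

**Remark 4.6** (The exponent $4$). Let $f=0$ and assume (D). Then no $q<4$ is possible. Take a smooth pulse $0\le u\le A=\tau^{-1/q}$ which equals $A$ on $[\tau,2\tau]$ and is supported in $(0,3\tau)$. Its $L^q$-norm stays bounded as $\tau\to0$.

Let $\ell=\tau^{1/2+\eta}$ with $0<\eta<\frac2q-\frac12$. By slow variation, $\tau\kappa(A/\ell)\ge2\ell^2$ for small $\tau$. Hence $A(t-2\tau)/\tau+A-O_{A,\ell}(d)$ is a subsolution on $\{d<\ell\}\times[\tau,2\tau]$. This gives $\|x(2\tau)\|^2\gtrsim A^2\ell\to\infty$.

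## 5. Concluding remarks & Outlook

Under (R), the availability of a finite ISS exponent for (1.2) is decided by the diffusivity at large gradients alone. Dissipative reaction terms cannot repair a failure, and uniform parabolicity does not prevent one.

Three points are not settled here. We do not know the exact criterion for slowly varying diffusivities which violate (R), although (D) remains sufficient for them. The endpoint $q=4$ has not been treated, nor has $U=L^2(\partial\Omega)$ for unbounded $\kappa$ and $n\ge2$. Finally, Section 4 relies on the comparison principle, so a corresponding necessity result for coupled systems would need a different way of stacking the layers.
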